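# THE HE–PORTNOY THEOREM ON REWEIGHTED LS ESTIMATORS FOLLOWS FROM MONOTONICITY AND A VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

Suppose that an initial regression estimator has error $O_p(n^{-\gamma})$, with $0<\gamma<1/2$. He and Portnoy showed that the error of the reweighted least squares estimator is then a constant multiple of the initial error, up to $o_p(n^{-\gamma})$. They assume i.i.d. errors with a smooth density, moment and growth conditions on a fixed design, and a suitably centered, piecewise Lipschitz weight function with compact support. We give a short, self-contained proof under the same conditions. The sums involved are differences of monotone vector fields, so their largest fluctuation is controlled by their integrated fluctuation, and the latter requires only a variance. The proof uses no covering of the parameter set, no exponential inequality and no separate treatment of the jumps of the weight function.

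**1. Introduction.** Let the observations follow the regression model

$$Y_i=x_i'\beta+u_i,\qquad i=1,\ldots,n, \tag{1.1}$$

with nonrandom $x_i\in\mathbb R^p$ and independent errors having common distribution function $F$ and density $f$. Write $X$ for the design matrix. From an initial estimator $\hat\beta_0$, form the residuals $r_i=Y_i-x_i'\hat\beta_0$. The reweighted least squares (LS) estimator with weight function $w$ is

$$\hat\beta=\Big(\sum_{i=1}^n w(r_i)x_ix_i'\Big)^{-1}\sum_{i=1}^n w(r_i)x_iY_i. \tag{1.2}$$

Rousseeuw and Leroy (1987) recommended taking $\hat\beta_0$ to be the least median of squares estimator and $w$ the indicator of an interval. He and Portnoy (1992) proved, under the conditions listed in Section 2, that reweighting a slowly convergent estimator merely multiplies its error by a constant $\nu$, to first order. Unless $\nu=0$, the slow rate persists. This note gives a simpler proof of their theorem.

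The difficulty is that $\hat\beta_0$ may depend on the errors in any way, while $w$ may jump. The sums in (1.2) must therefore be compared with their expectations uniformly over the possible values of $\hat\beta_0$. He and Portnoy cover these values by $O(n^{3p})$ small balls and apply a large deviation bound at one point of each. Within each ball they separate the residuals that cross a jump from those that do not, and control the former by a binomial tail estimate. A union bound combines the pieces. Later work on such estimators includes Welsh and Ronchetti (2002), Gervini and Yohai (2002) and, for more general regressors, Berenguer-Rico, Johansen and Nielsen (2019) and Jiao (2026). The last two papers rely on a martingale theory of residual empirical processes.

The location model shows how the covering can be avoided. Let $F_n$ be the empirical distribution function of the errors and $a$ a cut-off point. Put $T(t)=n^\gamma F_n(a+n^{-\gamma}t)$ and $D=T-ET$. The function $T$ is nondecreasing, and for continuous $f$ its mean has slope at most some $C$ on any given bounded interval. Hence

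$$D(t-v)-C\varepsilon\le D(t)\le D(t+v)+C\varepsilon,\qquad 0\le v\le\varepsilon.$$

Averaging over $v$ gives, for $0<\varepsilon\le 1$,

$$\sup_{|t|\le K}|D(t)|\le C\varepsilon+\frac1\varepsilon\int_{-K-1}^{K+1}|D(s)|\,ds. \tag{1.3}$$

The binomial variance gives $E|D(s)|\le n^{\gamma-1/2}$. Thus, for $\gamma<1/2$, the integral tends to zero in probability, and so does the supremum. The general proof is the same, with an average over a ball in place of an average over an interval.

REMARKS. (1) Monotonicity has long been used to obtain uniformity. The classical argument, as in Bickel (1975), lays down a grid, brackets the process on each cell and takes a union bound over the cells. General results passing from pointwise to uniform convergence are given by Brown (1985) and Ritov (1987) for monotone fields, and by Pollard (1991) for convex functions. Our proof belongs to this tradition, but it needs no grid or brackets and invokes none of these results.

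(2) The averaging step is borrowed from analysis. Inequality (2.5) below and its derivation are those in the proof of Lemma 4.1 of Gutiérrez and Montanari (2021), with a Lipschitz map in place of their affine map. Their work builds on Goldman and Otto (2020, Lemma 3.1). The derivation takes a few lines and is given in full. Our contribution is to observe that, after a Jordan decomposition, it reduces the He–Portnoy theorem to computing a mean and a variance.

**2. The equivalence theorem and its proof.** The hypotheses are those of He and Portnoy (1992), and we keep their labels.

CONDITION F. $f$ has two continuous derivatives.

CONDITION W. $w$ is nonnegative and compactly supported, with $w(0)>0$. It has finitely many jumps, if any, and is Lipschitz on each of the open intervals that they determine. Also, $\int uw(u)f(u)\,du=0$.

CONDITION I. $\hat\beta_0-\beta=O_p(n^{-\gamma})$ for some $\gamma\in(0,1/2)$.

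CONDITION X. $Q_n\equiv n^{-1}X'X$ has a positive definite limit, $\sum_{i=1}^n\|x_i\|^4=O(n)$ and $\max_i\|x_i\|=o(n^{\gamma\wedge1/4})$.

REMARK. As in the original theorem, it is understood that $\int wf>0$, since this integral is the denominator in $\nu$. The original Condition I also asks for regression equivariance. He and Portnoy note that this is dispensable, and we do not use it.

Put $\hat\delta=\hat\beta_0-\beta$ and $\psi(u)=uw(u)$, so that $r_i=u_i-x_i'\hat\delta$. Substituting $Y_i=x_i'\hat\beta_0+r_i$ in (1.2) gives

$$\hat\beta-\hat\beta_0=\Big(\frac1n\sum_{i=1}^n w(r_i)x_ix_i'\Big)^{-1}\frac1n\sum_{i=1}^n\psi(r_i)x_i, \tag{2.1}$$

whenever the matrix is invertible.

Choose $B$ so that $(-B,B)$ contains the support of $w$. Let $\mathcal G$ be the class of functions of bounded variation that are constant on $(-\infty,-B]$ and on $[B,\infty)$. By Condition W, both $w$ and $\psi$ belong to $\mathcal G$. Every $g\in\mathcal G$ is the difference of two nonincreasing members of $\mathcal G$, namely $V$ and $V-g$, where $V(u)$ is the total variation of $g$ on $[u,\infty)$. This holds at every point, including the jumps. Finally, for $g\in\mathcal G$, the function

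$$\bar g(a)\equiv Eg(u_1-a)=g(-B)F(a-B)+\int_{-B}^Bg(u)f(u+a)\,du+g(B)\big(1-F(a+B)\big) \tag{2.2}$$

has two continuous derivatives, by Condition F.

LEMMA 2.1. *Assume Conditions F, I and X. If $g\in\mathcal G$ and the $c_i$ are nonrandom numbers with $|c_i|\le1+\|x_i\|$, then*

$$\frac1n\sum_{i=1}^n c_ix_i\big[g(r_i)-\bar g(x_i'\hat\delta)\big]=o_p(n^{-\gamma}).$$

PROOF. (i) The sum is linear in $g$ and in $(c_i)$, so we may suppose that $g$ is nonincreasing and that every $c_i\ge0$. For $t\in\mathbb R^p$, define

$$T(t)=n^{\gamma-1}\sum_{i=1}^n c_ix_i\,g(u_i-n^{-\gamma}x_i't),\qquad M(t)=ET(t),\qquad D(t)=T(t)-M(t).$$

We must show that $D(\hat t)=o_p(1)$, where $\hat t=n^\gamma\hat\delta=O_p(1)$.

Fix $K>0$ and let $\Delta=\{t:\|t\|\le K+2\}$. By Condition X, we may take $n$ so large that $|n^{-\gamma}x_i't|\le1$ for all $i$ and all $t\in\Delta$. There is then a constant $C>0$, independent of $n$, such that for $t$ and $t+v$ in $\Delta$,

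$$v'T(t)\le v'T(t+v),\qquad \|M(t+v)-M(t)\|\le C\|v\|,\qquad E\|D(t)\|\le Cn^{\gamma-1/2}. \tag{2.3}$$

The first inequality holds term by term: $g(u_i-n^{-\gamma}a)$ is nondecreasing in $a$, so its increment from $a=x_i't$ to $a=x_i't+x_i'v$, multiplied by $c_ix_i'v$, is nonnegative. For the other two, the mean value theorem and independence give

$$\|M(t+v)-M(t)\|\le\frac{\|v\|}{n}\sup_{|a|\le1}|\bar g'(a)|\sum_{i=1}^n c_i\|x_i\|^2,\qquad E\|D(t)\|^2\le n^{2\gamma-2}\,(\sup g^2)\sum_{i=1}^n c_i^2\|x_i\|^2,$$

and both sums are $O(n)$ by Condition X.

(ii) Fix a realization of the errors, a point $t$ with $\|t\|\le K$ and a number $\varepsilon\in(0,1]$. Choose a unit vector $e$ with $e'D(t)=\|D(t)\|$, and let $A$ be the ball with center $\varepsilon e$ and radius $\varepsilon$. Its volume is $\omega\varepsilon^p$, where $\omega$ is the volume of the unit ball. For $v\in A$ we have $\|v\|\le2\varepsilon$ and $t+v\in\Delta$, so the first two inequalities in (2.3) give

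$$v'D(t)\le v'D(t+v)+v'\big[M(t+v)-M(t)\big]\le2\varepsilon\|D(t+v)\|+4C\varepsilon^2. \tag{2.4}$$

The average of $v$ over $A$ is $\varepsilon e$, so the average of the left side is $\varepsilon\|D(t)\|$. Consequently,

$$\|D(t)\|\le4C\varepsilon+\frac2{\omega\varepsilon^p}\int_A\|D(t+v)\|\,dv\le4C\varepsilon+\frac2{\omega\varepsilon^p}\int_\Delta\|D(s)\|\,ds. \tag{2.5}$$

The last integral does not depend on $t$. By Fubini's theorem and (2.3), its expectation is $O(n^{\gamma-1/2})=o(1)$. Markov's inequality therefore gives

$$\mathbb P\{\|D(\hat t)\|>5C\varepsilon\}\le\mathbb P\{\|\hat t\|>K\}+o(1).$$

Taking first $K$ large and then $\varepsilon$ small completes the proof. □

It remains only to expand the means.

THEOREM [He and Portnoy (1992)]. *Assume Conditions F, W, I and X, with $\int wf>0$. Then $\hat\beta$ is well defined with probability tending to one, and*

$$\hat\beta-\beta=\nu(\hat\beta_0-\beta)+o_p(n^{-\gamma}),\qquad \nu=1+\frac{\int uw(u)f'(u)\,du}{\int w(u)f(u)\,du}.$$

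PROOF. Let $\kappa_0=\int wf$ and $\kappa_1=\int\psi f'$. Since $\int\psi f=0$, (2.2) and Taylor's theorem give, uniformly for $|a|\le1$,

$$\bar\psi(a)=\kappa_1a+O(a^2),\qquad \bar w(a)=\kappa_0+O(|a|).$$

By Conditions I and X, $\max_i|x_i'\hat\delta|=o_p(1)$ and $\sum_i\|x_i\|^3=O(n)$. Apply Lemma 2.1 with $g=\psi$ and $c_i=1$, and then with $g=w$ and $c_i$ equal to the $j$th coordinate of $x_i$, for $j=1,\ldots,p$. This yields

$$\begin{aligned}
\frac1n\sum_{i=1}^n\psi(r_i)x_i&=\kappa_1Q_n\hat\delta+O_p(n^{-2\gamma})+o_p(n^{-\gamma}),\\
\frac1n\sum_{i=1}^n w(r_i)x_ix_i'&=\kappa_0Q_n+O_p(n^{-\gamma}).
\end{aligned} \tag{2.6}$$

Since $\kappa_0Q_n$ has a positive definite limit, the matrix in (2.6) is invertible with probability tending to one, and its inverse is $\kappa_0^{-1}Q_n^{-1}+O_p(n^{-\gamma})$. By (2.1),

$$\hat\beta-\hat\beta_0=(\kappa_1/\kappa_0)\hat\delta+o_p(n^{-\gamma}).$$

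Adding $\hat\delta$ to both sides proves the theorem. □

REMARKS. (1) In the course of their proof, He and Portnoy obtain the more explicit remainder $O_p(n^{-2\gamma})+O_p((\log n/n)^{1/2})$. This also follows from (2.5), if a higher moment replaces the variance. Hoeffding's (1963) inequality states that independent centered variables with $|Z_i|\le b_i$ satisfy

$$\mathbb P\Big\{\Big|\sum Z_i\Big|>z\Big\}\le2\exp\Big(-\frac{z^2}{2\sum b_i^2}\Big),\qquad z>0.$$

Apply it to each coordinate of $D(s)$, for which $\sum b_i^2=O(n^{2\gamma-1})$, and integrate the tail. This gives $(E\|D(s)\|^q)^{1/q}\le C_1q^{1/2}n^{\gamma-1/2}$ for all $q\ge1$, with $C_1$ independent of $s$, $q$ and $n$. In (2.5), bound the average over $A$ by the corresponding $L^q$ mean before enlarging the domain to $\Delta$. Jensen's inequality then shows that $\sup_{\|t\|\le K}\|D(t)\|$ is bounded by a random variable with expectation at most

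$$4C\varepsilon+2\big((K+2)/\varepsilon\big)^{p/q}C_1q^{1/2}n^{\gamma-1/2}.$$

With $\varepsilon=n^{\gamma-1/2}$ and $q=\log n$, this is $O(n^\gamma(\log n/n)^{1/2})$. Hence $o_p(n^{-\gamma})$ may be replaced by $O_p((\log n/n)^{1/2})$ in Lemma 2.1 and in (2.6), which gives the stated remainder.

(2) The same argument handles the case in which the conditions hold with $\gamma=1/2$, where an extra term appears. Replace $T(t)$ by $T(t)-T(0)$, which preserves the first two inequalities in (2.3). For monotone $g$,

$$E\big(g(u_1-a)-g(u_1)\big)^2\le2\,(\sup|g|)\,|\bar g(a)-\bar g(0)|.$$

Since $n^{-1/2}\max_i\|x_i\|\to0$, it follows that $E\|D(t)-D(0)\|^2\to0$ uniformly on $\Delta$. Part (ii) then gives $D(\hat t)=D(0)+o_p(1)$, and by linearity this holds for all $g$ and $(c_i)$ in the lemma. Here $D(0)=O_p(1)$, and $D(0)=n^{-1/2}\sum\psi(u_i)x_i$ when $g=\psi$ and $c_i=1$. The proof of the theorem now yields

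$$\hat\beta-\beta=\nu(\hat\beta_0-\beta)+\kappa_0^{-1}(X'X)^{-1}\sum_{i=1}^n\psi(u_i)x_i+o_p(n^{-1/2}).$$

Expansions of this type are well known; see Ruppert and Carroll (1980) and Welsh and Ronchetti (2002).
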